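\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}

\DeclareMathOperator{\maxdet}{\mathsf{MAXDET}}
\DeclareMathOperator{\greedy}{\mathsf{Greedy}}
\DeclareMathOperator{\exc}{\mathsf{Exc}}
\DeclareMathOperator{\vol}{\mathsf{vol}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mb}{\bar m}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\title{Composable Coresets for Determinant Maximization:\\
Greedy Excursions are Optimal for\\ Any Number of Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinant maximization asks for $k$ vectors of largest volume in a finite subset of $\RR^d$. In the composable coreset setting, the input consists of $m$ data sets that are summarized separately. The known approximation factors are $O(k)^{2k}$ with $k$ points per summary and $\tilde O(k)^k$ with $\tilde O(k)$ points. Gollapudi, Mahabadi and Sivashankar stated a factor of $O(k)^{3k}$ for the greedy algorithm.

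We show that the base $k$ can be replaced by $\mb=\min\{m,k\}$. A deterministic polynomial-time algorithm, which makes only greedy insertions and deletions and does not know $m$, achieves $O(\mb)^{2k}$ with $k$ points and $O(\mb)^k$ with $2k$ points. With $k+r$ points it achieves
$O(\mb\cdot\min\{\mb,1+k/(r+1)\})^k$.
We prove that this is optimal, up to the constant in the base, for every $m$ and every polynomial size. Greedy insertions alone reach $O(\mb)^k$ after $O(k\log^*k)$ steps. If they stop after $k$ steps, the factor is $k^{(m+o(1))k}$ for fixed $m$, so the stated bound $O(k)^{3k}$ holds for up to three data sets and fails for four.
\end{abstract}

\section{Introduction}
The input to \emph{determinant maximization} is a finite set $P\subset\RR^d$ and an integer $k\le d$. For $B\subseteq P$, let $\vol(B)$ be the volume of the parallelepiped generated by $B$, so that $\vol(B)^2$ is its Gram determinant. One wants a $k$-subset attaining $\maxdet_k(P)=\max_{|B|=k}\vol(B)^2$. Such a subset is a mode of the associated determinantal point process, and is commonly used as a diverse summary of $P$.

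Offline, Nikolov \cite{Nik} obtains the factor $e^k$ by rounding a convex program, and some exponential factor is unavoidable if $\mathrm{P}\ne\mathrm{NP}$ \cite{CM13}. The greedy algorithm, which repeatedly takes the vector farthest from the current span, was analyzed in \cite{CM09}.

For distributed or streaming inputs one uses \emph{composable coresets} \cite{IMMM}. Let $c$ be a map with $c(P)\subseteq P$ for all $P$. It has \emph{size} $s$ if always $|c(P)|\le s$. We write $\alpha_m(c)$ for the least $\alpha$ such that
\begin{equation}\label{eq:def}
\maxdet_k\Big(\bigcup_i P_i\Big)\le\alpha\cdot\maxdet_k\Big(\bigcup_i c(P_i)\Big)
\end{equation}
for every collection of at most $m$ data sets $P_i$. The usual approximation factor is $\sup_m\alpha_m(c)$. Throughout, $\mb=\min\{m,k\}$.

Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{IMOR} used spectral spanners to get size $\tilde O(k)$ and factor $\tilde O(k)^k$. They also proved a lower bound of $k^{k-o(k)}$ for polynomial size, on instances with about $k$ data sets. When $d=k$, the logarithms in the upper bound can be removed by using the volumetric spanners of \cite{HK,BMV}. In \cite{MIOR} it is shown that local search has size $k$ and factor $O(k)^{2k}$, and that greedy has factor $C^{k^2}$. The local search bound was extended to strongly Rayleigh measures and to constrained problems in \cite{AV,MV}. None of these guarantees, as stated, improves when $m$ is small.

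Our starting point is the paper of Gollapudi, Mahabadi and Sivashankar \cite{GMS}. Its main theorem states that greedy has factor $O(k)^{3k}$ for every $m$. The proof has a gap. Claims~7 and~8 of \cite{GMS} bound the inverse of a unit triangular matrix through its eigenvalues, but such an inverse can have exponentially large norm, as in Kahan's example \cite{Kah}. We use no result of \cite{GMS}.

\paragraph{Our contribution.}
We determine the best possible factor, up to $2^{O(k)}$, as a function of $k$, the number of data sets, and the size, for all polynomial sizes (Theorems~\ref{thm:main} and~\ref{thm:lower}). It is attained in polynomial time by \emph{greedy excursions}. The main cases are as follows.
\begin{center}
\begin{tabular}{lll}
Algorithm & Size & Factor on $m$ data sets\\\hline
Local search \cite{MIOR} & $k$ & $O(k)^{2k}$\\
Spectral spanners \cite{IMOR} & $\tilde O(k)$ & $\tilde O(k)^k$\\\hline
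Greedy excursions & $k$ & $O(\mb)^{2k}$, optimal\\
Greedy excursions & $2k$ & $O(\mb)^{k}$, optimal\\
Greedy, continued & $O(k\log^*k)$ & $O(\mb)^{k}$, optimal\\
Greedy & $k$ & $k^{(m+o(1))k}$ for fixed $m$
\end{tabular}
\end{center}
Thus, for a bounded number of arbitrarily chosen data sets, $k$ points from each give the factor $2^{O(k)}$. For $m\le k^{1/2-\epsilon}$, they already beat the bound $k^{k-o(k)}$ that holds for unrestricted $m$. The last two rows (Theorem~\ref{thm:greedy}) identify when the bound of \cite{GMS} is true, and show that greedy has the optimal exponent, $k$ in place of $3k$, if it runs slightly longer.

\subsection{Preliminaries}
Point sets are finite and their points carry labels. Equal vectors may therefore occur, and different data sets are disjoint. Ties are broken by a fixed order on labels. We put $\maxdet_k(P)=0$ if $|P|<k$.

\subsubsection{The Greedy Algorithm}
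Let $Z(S)=\vol(S)^2$ if $|S|\le k$, and let
\[
Z(S)=\sum_{B\subseteq S,\ |B|=k}\vol(B)^2\qquad\text{if }|S|\ge k.
\]
Up to sign, $Z(S)$ is a coefficient of the characteristic polynomial of the Gram matrix, so it is computable in polynomial time. A weighted version is used in \cite{Nik}. A \emph{forward step} adds to $S$ a point $p\in P\setminus S$ maximizing $Z(S+p)$, and does nothing if $S=P$. A \emph{backward step} deletes a point $v\in S$ maximizing $Z(S-v)$. Let $\greedy_s(P)$ be the result of $s$ forward steps from $\emptyset$. Then $\greedy_k$ is the usual greedy algorithm.

In the upper bounds we may assume that every data set has rank at least $k$. If $P$ has rank $k'<k$, our algorithms first add $k-k'$ dummy vectors of length $\eta>0$, orthogonal to $P$ and to each other, and discard them at the end. The first $k$ steps choose all the dummies, which do not affect the distance of any genuine point to the current span. From then on, all nonzero values of $Z$ share the factor $\eta^{2(k-k')}$. So the genuine output does not depend on $\eta$. Letting $\eta\to0$ in \eqref{eq:def} for the padded sets gives \eqref{eq:def} for the original sets.

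We need the following simple offline estimate.
\begin{lemma}\label{lem:offline}
$\maxdet_k(P)\le k^k\vol(\greedy_k(P))^2$.
\end{lemma}
\begin{proof}
Let $h_j$ be the distance of the $j$th greedy point from the span of the first $j-1$. Every point of $P$ is within $h_j$ of this span. A matrix formed by $k$ points of $P$ is therefore within Frobenius distance $\sqrt k\,h_j$ of a matrix of rank at most $j-1$. Its $j$th singular value is at most $\sqrt k\,h_j$. Multiply over $j$.
\end{proof}

\subsubsection{Stable Polynomials}
A real polynomial is \emph{stable} if it does not vanish when all its variables lie in the open upper half-plane. Differentiation and the substitution of real constants preserve stability or give zero \cite{Wag}. Take one variable for each point of $\bigcup_iP_i$, and let
\[
g(x)=\sum_{|B|=k}\vol(B)^2\prod_{p\in B}x_p .
\]
This is the coefficient of $u^{d-k}$ in the stable polynomial $\det(uI+\sum_px_ppp^T)$, so it is stable \cite{BBL,Wag}. Note that $g(\one_S)=Z(S)$ for $|S|\ge k$. Write $\partial_T=\prod_{p\in T}\partial/\partial x_p$. We use two known facts.

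First, a probability measure on subsets with a stable generating polynomial is negatively associated \cite[Theorem 4.9]{BBL}. In particular, its random set $B$ satisfies $\Pr[R\cup T\subseteq B]\le\Pr[R\subseteq B]\Pr[T\subseteq B]$ for disjoint $R,T$. Apply this to the measure proportional to $\vol(B)^2\prod_{p\in B}x_p$ for $x>0$, and take limits. We get
\begin{equation}\label{eq:neg}
g(x)\,\partial_{R\cup T}g(x)\le\partial_Rg(x)\,\partial_Tg(x)
\qquad(x\ge0,\ R\cap T=\emptyset).
\end{equation}
Second, if every real linear combination of two nonzero real univariate polynomials is zero or has only real roots, then their roots weakly interlace. This is the Hermite--Kakeya--Obreschkoff theorem; see \cite[Section 2]{Wag}.

For $S\subseteq P$ of rank at least $k$, define
\[
\ell_S(T)=\frac{\partial_Tg(\one_S)}{g(\one_S)},\qquad \ell_S(p)=\ell_S(\{p\}).
\]
If $p\notin S$, then $Z(S+p)/Z(S)=1+\ell_S(p)$. If $p\in S$, then $\ell_S(p)\le1$. By \eqref{eq:neg}, we have $\ell_S(T)\le\prod_{p\in T}\ell_S(p)$. Also, for distinct $p,v\notin S$,
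\[
\ell_{S+v}(p)=\frac{\partial_pg+\partial_p\partial_vg}{g+\partial_vg}(\one_S)\le\ell_S(p).
\]
Let $S_j$ be obtained from $S_0=S$ by $j$ forward steps, and call $\rho_j=Z(S_j)/Z(S_{j-1})$ the \emph{greedy gains} from $S$. We have shown that
\begin{equation}\label{eq:gains}
\rho_1\ge\rho_2\ge\dots\ge1,
\qquad\text{and}\qquad
\ell_{S_{j-1}}(p)\le\rho_j\ \text{ for all }p\in P.
\end{equation}

\subsection{Outline of our approach}
The analyses in \cite{MIOR,AV,MV} replace the points of an optimal solution by coreset points one at a time, losing a polynomial factor in $k$ each time. If a data set holds $t$ of the optimal points, we replace all $t$ together. We aim to lose only a polynomial factor in $k/t$ per point. This needs a coreset that is nearly optimal under swaps of $t$ points, for every $t$, and there are exponentially many such swaps. This leads to the question:
\[\textit{Can one greedy run certify local optimality for swaps of all sizes?}\]

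It can. For every $T\subseteq P$, the roots of $z\mapsto g(\one_S+z\one_T)$ are controlled by the greedy gains from $S$. If these gains are too large, then some number of forward steps, followed by equally many backward steps, doubles $Z(S)$. Algorithm~\ref{alg:exc} makes such excursions for as long as it can.

\begin{algorithm}[H]
\caption{Greedy Excursions, $\exc_{k+r}(P)$}\label{alg:exc}
\begin{algorithmic}
\STATE {\bfseries Input:} A point set $P$ and integers $k$ and $0\le r\le k$.
\STATE $S\leftarrow\greedy_{k+r}(P)$.
\REPEAT
\STATE For each $1\le j\le\min\{k,|P\setminus S|\}$, form $S'_j$ from $S$ by $j$ forward steps and then $j$ backward steps.
\STATE If $Z(S'_j)\ge2Z(S)$ for some $j$, set $S\leftarrow S'_j$ for the first such $j$.
\UNTIL{there is no such $j$.}
\STATE {\bfseries Return} $S$.
\end{algorithmic}
\end{algorithm}

For $r>k$ we let $\exc_{k+r}=\exc_{2k}$. Our main result is the following.

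\begin{theorem}\label{thm:main}
For all $k\le d$ and $r\ge0$, the map $\exc_{k+r}$ has size $k+r$ and is computed with $O(|P|k^3\log 2k)$ evaluations of $Z$. For every $m$,
\[
\alpha_m(\exc_{k+r})\le\Big(48e^4\,\mb\,\min\Big\{\mb,\ 1+\frac{k}{r+1}\Big\}\Big)^k .
\]
\end{theorem}

\begin{theorem}[Tightness]\label{thm:lower}
For every integer $\beta\ge1$ there is $\kappa_\beta>0$ with the following property. If $r\ge 0$ and $c$ is any map of size $k+r\le k^\beta$, then for every $m$, already in dimension $d=k$,
\[
\alpha_m(c)\ge\Big(\kappa_\beta\,\mb\,\min\Big\{\mb,\ 1+\frac{k}{r+1}\Big\}\Big)^k .
\]
\end{theorem}

To state what forward steps achieve alone, let $L_0=k$ and $L_{j+1}=\max\{1,\ln L_j\}$. Let $\log^*k$ be the least $j$ with $L_j=1$.

\begin{theorem}\label{thm:greedy}
The following hold for every $m$.
\begin{enumerate}
\item[(a)] $\alpha_m(\greedy_k)\le(e^2k)^{mk}$. If $h\ge4$ is a power of two and $mh\le k$, then $\alpha_m(\greedy_k)\ge(h/4)^{m(k-mh)}$.
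\item[(b)] For integers $q\ge1$ and $1\le r\le k$,
$\alpha_m(\greedy_{qk+r})\le\big(e(q+1)(60L_{q-1})^{k/r}\,\mb\big)^k$.
\item[(c)] If $s\ge2k(\log^*k+2)$, then $\alpha_m(\greedy_s)\le(480e\,\mb)^k$.
\end{enumerate}
\end{theorem}

For fixed $m$, taking $h=\Theta(k/\log k)$ in (a) gives $\alpha_m(\greedy_k)=k^{(m+o(1))k}$. By (b), $\lceil3k/2\rceil$ steps give $O(k)^{3k}$ for all $m$, and $3k$ steps give $O(\mb\log k)^k$.

Several ingredients come from earlier work. For $d=k$, the forward rule is Wynn's \cite{Wyn}, and excursions are the idea behind Mitchell's DETMAX heuristic \cite{Mit}. Averaging over deletions is standard \cite{AB,MSTX,BMV}. Osinsky and Kozyrev \cite{OK} recently combined greedy additions and removals for full-rank column selection. Greedy methods for enclosing ellipsoids have $O(d\log\log d)$ bounds, discussed in \cite{BMV}. Our exchange lemma is a many-point relative of the inequalities in \cite{ALOVV,MV}. Hiding the useful vector among nearly orthogonal ones, and using much longer vectors to make the other directions irrelevant, are ideas from the lower bound of \cite{IMOR}. The example in Theorem~\ref{thm:greedy}(a) is a block variant of Kahan's matrix \cite{Kah}.

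Section~\ref{sec:local} proves Theorem~\ref{thm:main}, Section~\ref{sec:tight} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:greedy} proves Theorem~\ref{thm:greedy}.

\section{Excursions are Locally Optimal at Every Scale}\label{sec:local}

\begin{theorem}[Local Optimality]\label{thm:local}
Let $0\le r\le k$ and $S=\exc_{k+r}(P)$. Every $T\subseteq P\setminus S$ of size $t$, where $1\le t\le k$, satisfies
\[
\ell_S(T)\le\Big(\frac{24e^3k}{r+t}\Big)^t .
\]
\end{theorem}

When $r=0$, the left side is the sum of $\vol((S\setminus I)\cup T)^2/\vol(S)^2$ over all $t$-subsets $I$ of $S$. The proof uses two claims. The first holds for an arbitrary starting set.

\begin{claim}\label{cl:roots}
Let $S\subseteq P$ have rank at least $k$ and greedy gains $\rho_j$. For every $T\subseteq P$ there are $\theta_1\ge\dots\ge\theta_k\ge0$ such that
\[
g(\one_S+z\one_T)=Z(S)\prod_{i=1}^k(1+\theta_iz).
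\]
They satisfy $\sum_i\theta_i=\sum_{p\in T}\ell_S(p)$ and
\begin{equation}\label{eq:tail}
\sum_{i=j}^k\theta_i\le|T|\,\rho_j\qquad(1\le j\le k).
\end{equation}
\end{claim}
\begin{proof}
Let $f_j(z)=g(\one_{S_j}+z\one_T)$. This polynomial is stable, so its roots are real. It has degree at most $k$, nonnegative coefficients and a positive constant term. Hence
\[
f_j(z)=Z(S_j)\prod_{i=1}^k(1+\theta^{(j)}_iz),\qquad\theta^{(j)}_1\ge\dots\ge\theta^{(j)}_k\ge0 .
\]
Differentiating at $z=0$ gives $\sum_i\theta_i^{(j)}=\sum_{p\in T}\ell_{S_j}(p)$. Put $\theta_i=\theta_i^{(0)}$.

We show that $\theta^{(j+1)}_i\ge\theta^{(j)}_{i+1}$ for $i<k$. This is clear if $S_{j+1}=S_j$ or $\theta_{i+1}^{(j)}=0$. Otherwise let $S_{j+1}=S_j+v$. The polynomial
\[
g(\one_{S_j}+z\one_T+w\one_{\{v\}})=f_j(z)+w\,\big(f_{j+1}(z)-f_j(z)\big)
\]
is stable in $(z,w)$. Fixing a real $w$, or differentiating in $w$, shows that every real combination of $f_j$ and $f_{j+1}$ is zero or has only real roots. So their roots interlace. Since $f_j$ has at least $i+1$ roots in $[-1/\theta^{(j)}_{i+1},0)$, counted with multiplicity, $f_{j+1}$ has at least $i$ roots there. This is the asserted inequality.

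Applying it $j-1$ times and then using \eqref{eq:gains}, we get
\[
\sum_{i=j}^k\theta_i\le\sum_{i=1}^k\theta_i^{(j-1)}=\sum_{p\in T}\ell_{S_{j-1}}(p)\le|T|\rho_j.\qedhere
\]
\end{proof}

For $1\le i\le j$ we have $r+i\ge(r+j)i/j$. Since $j!\ge(j/e)^j$, it follows that
\begin{equation}\label{eq:fact}
\prod_{i=1}^j(r+i)\ge\Big(\frac{r+j}{e}\Big)^j .
\end{equation}

\begin{claim}\label{cl:gains}
For $0\le r\le k$, the greedy gains from $S=\exc_{k+r}(P)$ satisfy $\rho_j\le6ek/(r+j)$ for $1\le j\le k$.
\end{claim}
\begin{proof}
If $j>|P\setminus S|$, then $\rho_j=1$ and the bound holds. Otherwise $|S_j|=k+r+j$. For any $U$ with $|U|>k$, counting $k$-subsets gives $\sum_{v\in U}Z(U-v)=(|U|-k)Z(U)$. So a backward step from $U$ keeps at least the fraction $(|U|-k)/|U|$ of $Z(U)$. Because the algorithm has stopped,
\[
2>\frac{Z(S_j')}{Z(S)}\ge\rho_1\cdots\rho_j\prod_{i=1}^j\frac{r+i}{k+r+i}
\ge\Big(\frac{\rho_j(r+j)}{3ek}\Big)^j .
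\]
The last step uses \eqref{eq:gains}, \eqref{eq:fact} and $k+r+i\le3k$. Take $j$th roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take the numbers $\theta_i$ of Claim~\ref{cl:roots}. Since $g$ is affine in each variable, $g(\one_S+z\one_T)$ has degree at most $t$, and its coefficient of $z^t$ is $\partial_Tg(\one_S)$. Hence $\ell_S(T)=\theta_1\cdots\theta_t$.

Fix $j\le t$ and let $i=\lceil j/2\rceil$. The sum $\theta_i+\dots+\theta_j$ has at least $j/2$ terms, each at least $\theta_j$. Also $r+i\ge(r+j)/2$. The two claims give
\[
\theta_j\le\frac{2t\rho_i}{j}\le\frac tj\cdot\frac{24ek}{r+j}.
\]
Multiply over $j\le t$, and use $t^t/t!\le e^t$ and \eqref{eq:fact}.
\end{proof}

We now pass from one data set to the union. Expressions of the form $(A/t)^t$ are read as $1$ at $t=0$.

\begin{lemma}[Exchange]\label{lem:exchange}
For $i\le m$, let $C_i\subseteq P_i$ have rank at least $k$. Let $F$ be nondecreasing on $\{0,\dots,k\}$, and suppose that
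\[
\binom{|C_i|}{|T|}\ell_{C_i}(T)\le F(|T|)
\]
for all $i$ and all $T\subseteq P_i\setminus C_i$ with $|T|\le k$. Then there are integers $k_i\ge0$ with sum $k$ such that
\[
\maxdet_k\Big(\bigcup_iP_i\Big)\le\prod_iF(k_i)\cdot\maxdet_k\Big(\bigcup_iC_i\Big).
\]
Moreover, if $\sigma\in\{1,2\}$ and $A\ge e^\sigma$, then $F(t)=(A(k/t)^\sigma)^t$ is nondecreasing on $[0,k]$ and satisfies $\prod_iF(k_i)\le(A\mb^\sigma)^k$.
\end{lemma}
\begin{proof}
Let $O$ be an optimal $k$-subset of the union and let $k_i=|O\cap P_i|$. Start with $B=O$ and treat the data sets in turn. At the turn of $P_i$, put $T=B\cap(P_i\setminus C_i)$, $R=B\setminus T$ and $t=|T|$. Earlier turns do not change $B\cap P_i$, so $t\le k_i$. By \eqref{eq:neg} at $x=\one_{C_i}$,
\[
\vol(B)^2=\partial_{R\cup T}g\le\ell_{C_i}(T)\,\partial_Rg(\one_{C_i})
=\ell_{C_i}(T)\sum_{J\subseteq C_i\setminus R,\ |J|=t}\vol(R\cup J)^2 .
\]
Replace $B$ by the set $R\cup J$ of largest volume in this sum. The squared volume falls by a factor of at most $F(t)\le F(k_i)$. After the last turn, $B\subseteq\bigcup_iC_i$.

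For the final assertion, $(\ln F)'(t)=\ln A+\sigma\ln(k/t)-\sigma\ge0$ on $(0,k]$. At most $\mb$ of the $k_i$ are nonzero, so the distribution $(k_i/k)_i$ has entropy at most $\ln\mb$. That is, $\prod_i(k/k_i)^{k_i}\le\mb^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r\le k$. By Lemma~\ref{lem:offline}, every $S\subseteq P$ with $k\le|S|\le2k$ has $Z(S)\le(4k)^kZ(\greedy_k(P))$. So $Z$ doubles at most $k\log_2(4k)$ times. Each pass through the loop takes $O(|P|k^2)$ evaluations.

By Theorem~\ref{thm:local} and $\binom{2k}{t}\le(2ek/t)^t$, the output $S$ satisfies
\[
\binom{|S|}{t}\ell_S(T)\le\Big(\frac{48e^4k^2}{t(r+t)}\Big)^t
\]
for all $T\subseteq P\setminus S$ of size $t$ with $1\le t\le k$. Since $r+t\ge t$, Lemma~\ref{lem:exchange} applies with $\sigma=2$ and $A=48e^4$. Since $r+t\ge r+1$, it also applies with $\sigma=1$ and $A=48e^4k/(r+1)$. Thus
\[
\alpha_m(\exc_{k+r})\le\big(48e^4\,\mb\min\{\mb,k/(r+1)\}\big)^k.
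\]
For $r=k$ this is at most $(48e^4\mb)^k$, which also covers $r>k$.
\end{proof}

\section{Tightness}\label{sec:tight}
In this section $d=k$, and we write $\RR^k=\RR^n\oplus\RR^{k-n}$. We construct data sets on which $c$ loses volume in some $t$-dimensional projection, and then combine them so that the losses multiply.

\begin{definition}[Trap]
Let $1\le t\le n\le k$ and $\gamma>0$. An \emph{$(n,t,\gamma)$-trap} for $c$ is a pair of point sets $Q\subset\RR^n$ and $Q'\subset\RR^{k-n}$ with the following property. Let $a,a'>0$, let $U$ be an orthogonal map of $\RR^k$, and let $K\subseteq Q$ consist of the points whose images $c$ retains from $U(aQ\cup a'Q')$. Then some linear map $\phi:\RR^n\to\RR^t$ satisfies
\[
\maxdet_t(\phi Q)\ge1\qquad\text{and}\qquad\maxdet_t(\phi K)\le1/\gamma .
\]
\end{definition}
The standard basis of $\RR^n$, with $Q'=\emptyset$, is an $(n,n,1)$-trap for every $c$.

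\begin{lemma}[Stacking]\label{lem:stack}
Let $0=n_0<n_1<\dots<n_m=k$ and $t_i=n_i-n_{i-1}$. If $c$ has an $(n_i,t_i,\gamma_i)$-trap for each $i$, then $\alpha_m(c)\ge\prod_i\gamma_i$.
\end{lemma}
\begin{proof}
Let $(Q_i,Q_i')$ be the traps. For each trap, fix one map $\phi$ for each of the finitely many sets $K$ that can occur, and extend it by zero on $\RR^{k-n_i}$. Let $0<\delta<1$ and $E_m=\RR^k$. For $i=m,\dots,1$, choose an orthogonal $U_i$ with $U_i\RR^{n_i}=E_i$, and put
\[
P_i=U_i(\delta^iQ_i\cup\delta^{m+1}Q_i').
\]
Let $K_i$ be the retained subset of $Q_i$ and $\phi_i$ its map. Set $E_{i-1}=U_i(\RR^{n_i}\cap\ker\phi_i)$. This is a subspace of $E_i$, and it has dimension $n_{i-1}$ because $\phi_i$ is onto.

Define $\Phi:\RR^k\to\bigoplus_i\RR^{t_i}=\RR^k$ by $\Phi(x)=(\delta^{-i}\phi_i(U_i^{-1}x))_i$. Consider a point $x=\delta^jU_jv$ with $v\in Q_j$. The $i$th block of $\Phi(x)$ is $O(\delta)$ for $i<j$ and is $\phi_j(v)$ for $i=j$. It is zero for $i>j$, since $x\in E_j\subseteq E_{i-1}$. Points coming from $Q_j'$ have $\Phi(x)=O(\delta)$. All implied constants are independent of $\delta$.

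Up to errors $O(\delta)$, each image is therefore a bounded vector supported on one block. A basis made of such vectors has exactly $t_i$ of them in block $i$. Hence
\[
\maxdet_k\Big(\Phi\bigcup_iP_i\Big)\ge1-O(\delta),\qquad
\maxdet_k\Big(\Phi\bigcup_ic(P_i)\Big)\le\prod_i\gamma_i^{-1}+O(\delta).
\]
Applying $\Phi$ multiplies both sides of \eqref{eq:def} by $(\det\Phi)^2$. Let $\delta\to0$.
\end{proof}

In the next two claims, $c$ has size $k+r\le k^\beta$.

\begin{claim}\label{cl:weil}
If $k\ge\beta^2$ and $16\max\{t,\sqrt k\}\le n\le k$, then $c$ has an $(n,t,\gamma)$-trap with $\gamma^{1/t}=n/(16\beta^2t)$.
\end{claim}
\begin{proof}
Choose a prime $q$ with $n/4<q\le n/2$. Then $q>t$ and $q>4\sqrt k>2\beta+1$. For each $f\in\mathbb F_q[x]$ of degree at most $2\beta+1$ with $f(0)=0$, let
\[
v_f=q^{-1/2}\big(e^{2\pi\mathrm{i}f(x)/q}\big)_{x\in\mathbb F_q}\in\mathbb C^q=\RR^{2q}\subseteq\RR^n .
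\]
Let $Q$ consist of these vectors, and let $Q'=\emptyset$. Weil's bound \cite{Wei} states that $|\sum_xe^{2\pi\mathrm if(x)/q}|\le(\deg f-1)\sqrt q$ when $1\le\deg f<q$. So distinct vectors of $Q$ have inner product at most $2\beta/\sqrt q$ in absolute value.

Put two polynomials in the same class if their difference is linear. Each class gives $q$ orthonormal vectors. There are $q^{2\beta}>k^\beta$ classes, so $K$ misses one of them entirely. Let $\phi$ list the inner products with $t$ vectors of that class. Then $\phi Q$ contains the standard basis of $\RR^t$, while $\|\phi v\|^2\le4\beta^2t/q\le16\beta^2t/n$ for $v\in K$. Apply Hadamard's inequality.
\end{proof}

\begin{claim}\label{cl:kernel}
If $\alpha_1(c)<\infty$ and $8(r+t)\le n\le k$, then $c$ has an $(n,t,\gamma)$-trap with $\gamma^{1/t}=n^2/(128\,t(r+t))$.
\end{claim}
\begin{proof}
Let $h$ be the power of two with $r+t\le th<2(r+t)$. Let $b=\lfloor n/(4th)\rfloor$, so $b\ge1$ and $b\ge n/(8th)$. Let $H$ be an orthogonal $h\times h$ matrix with entries $\pm h^{-1/2}$. Write vectors of $\RR^{2bh}$ as $(x_1,\dots,x_b,y_1,\dots,y_b)$ with $x_l,y_l\in\RR^h$, and let
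\[
\mathcal N=\{(x,\dots,x,Hx,\dots,Hx):x\in\RR^h\}.
\]
A \emph{block} consists of the images of the $2bh$ standard basis vectors in $\RR^{2bh}/\mathcal N$. We identify this quotient with $\RR^{2bh-h}$. Every coordinate of
\[
x_l-\frac1b\sum_{j}H^Ty_j\qquad\text{and of}\qquad y_l-\frac1b\sum_jHx_j
\]
vanishes on $\mathcal N$. So for each point of a block there is a linear functional that equals $1$ on it and has absolute value at most $1/(b\sqrt h)$ on the other points of the block.

Place $2t$ blocks in mutually orthogonal subspaces of $\RR^n$, which is possible as $4tbh\le n$. Let $Q$ consist of the blocks and a basis of their orthogonal complement in $\RR^n$. Let $Q'$ be a basis of $\RR^{k-n}$. There are $k+2th$ points, so $c$ drops at least $2th-r\ge th$ of them. Since $\alpha_1(c)<\infty$, the retained points span $\RR^k$. Thus $c$ drops only points of blocks, and at most $h$ from each block.

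It follows that at least $t$ blocks lose a point. Choose a dropped point in each of $t$ blocks, and let $\phi$ list their functionals, each extended by zero on the other summands. Then $\phi Q$ contains the standard basis, and $\|\phi v\|^2\le1/(b^2h)$ for $v\in K$. Finally, $b^2h\ge n^2/(64t^2h)\ge n^2/(128\,t(r+t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Always $\alpha_m(c)\ge\alpha_1(c)\ge1$. We may therefore assume that $\alpha_1(c)<\infty$ and, by taking $\kappa_\beta\le\beta^{-4}$, that $k\ge\beta^2$. Put
\[
t=\lceil k/\mb\rceil,\qquad n_*=16\max\{t,\sqrt k\},\qquad
\Gamma=\frac1{256\beta^2}\cdot\frac kt\Big(1+\frac k{r+t}\Big).
\]
We have $k/t\ge\mb/2$ and $1+k/(r+t)\ge\frac14\min\{\mb,1+k/(r+1)\}$. So it suffices to prove $\alpha_m(c)\ge(e^{-66}\Gamma)^k$. We may assume $\Gamma\ge1$.

For every $n$ with $n_*<n\le k$ there is an $(n,t,\gamma)$-trap with
\[
\gamma^{1/t}\ge\frac1{256\beta^2}\cdot\frac nt\Big(1+\frac n{r+t}\Big)\ge\Gamma\Big(\frac nk\Big)^2 .
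\]
This follows from Claim~\ref{cl:kernel} if $n\ge8(r+t)$, and from Claim~\ref{cl:weil} otherwise.

Let $n_1$ be the first term of $k,k-t,k-2t,\dots$ that is at most $n_*$. It is positive because $n_*\ge t$. Take the levels $n_i=n_1+(i-1)t$, ending at $k$. There are at most $\lceil k/t\rceil\le m$ of them. Use an $(n_1,n_1,1)$-trap at the first level and the traps above at the others. Lemma~\ref{lem:stack} gives
\[
\alpha_m(c)\ge\Gamma^{k-n_1}\prod_{i\ge2}\Big(\frac{n_i}k\Big)^{2t}
\ge\Gamma^{k-n_*}\Big(\frac{k!}{k^k}\Big)^2\ge e^{-2k}\,\Gamma^{k-n_*}.
\]
Since $\Gamma\le(k/t)^2$, we have $n_*\ln\Gamma\le32(t+\sqrt k)\ln(k/t)\le64k$. The bound follows.
\end{proof}

\section{Greedy without Deletions}\label{sec:greedy}

\subsection{Stopping after $k$ Steps}
\begin{proof}[Proof of Theorem~\ref{thm:greedy}(a)]
Let $S=\greedy_k(P)$, and let $T\subseteq P\setminus S$ have size $t\le k$. Then $\ell_S(T)$ is a sum of $\binom kt$ ratios of squared volumes, each at most $k^k$ by Lemma~\ref{lem:offline}. Apply Lemma~\ref{lem:exchange} with $F(t)=k^k(ek/t)^{2t}$. This gives $\alpha_m(\greedy_k)\le k^{mk}(em)^{2k}\le(e^2k)^{mk}$.

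For the lower bound, let $h\le n\le k$ and $b=\lfloor n/h\rfloor$. Let $M$ be an $h\times h$ matrix with entries $\pm\frac12$ and $MM^T=\frac h4I$. Define $D=\diag(2^{-1},2^{-2},\dots,2^{-bh})$ and the $bh\times(b+1)h$ matrix
\[
N=\begin{bmatrix}
I&-M&&&\\
&I&-M&&\\
&&\ddots&\ddots&\\
&&&I&-M
\end{bmatrix}.
\]
Let $Q\subset\RR^n$ consist of the columns of $DN$ and the last $n-bh$ standard basis vectors. Let $Q'$ be the standard basis of $\RR^{k-n}$.

Greedy chooses a basis of $\RR^k$, so it chooses exactly $bh$ columns of $DN$. Rotation, scaling, and choices in the orthogonal complement do not affect which ones. We claim that it takes the first $bh$ columns in order. The first $j-1$ columns span the first $j-1$ coordinates, and column $j$ has squared distance $4^{-j}$ from this span. A later column of $N$ has absolute value at most $\frac12$ in row $j$ and at most $1$ in the rows below. The corresponding column of $DN$ therefore has squared distance at most $4^{-j}(\frac14+\frac13)<4^{-j}$. This proves the claim.

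Put $\gamma=\det(M)^{2b}=(h/4)^{bh}$. For $x_1,\dots,x_b\in\RR^h$, define
\[
\phi\big(D(x_1,\dots,x_b)\big)=\sum_{i=1}^bM^{i-b-1}x_i,
\]
and let $\phi$ vanish on the other coordinates. It sends the first block column of $DN$ to $M^{-b}$, the last to $-I$, and all others to zero. So $(Q,Q')$ is an $(n,h,\gamma)$-trap. It is also an $(n,n,\gamma)$-trap, with a multiple of the identity as the map. Indeed, the last $bh$ columns of $N$ have squared determinant $\gamma$, and the first $bh$ have determinant $1$.

Apply Lemma~\ref{lem:stack} with $n_i=k-(m-i)h$ for $1\le i\le m$. Use the second kind of trap for $i=1$ and the first kind for $i\ge2$. At every level $bh>n_i-h\ge k-mh$, so $\alpha_m(\greedy_k)\ge(h/4)^{m(k-mh)}$.
\end{proof}

\subsection{Continuing beyond $k$ Steps}
Fix $P$ and write $V_s=\greedy_s(P)$. For $s\ge k$ and $q\ge1$, let
\[
\lambda_s=\frac{Z(V_{s+1})}{Z(V_s)}-1,\qquad
G_q=\Big(\frac{Z(V_{(q+1)k})}{Z(V_{qk})}\Big)^{1/k}.
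\]
The numbers $\lambda_s$ are nonnegative and nonincreasing, and $\ell_{V_s}(p)\le\lambda_s$ for $p\in P\setminus V_s$. So $\ell_{V_s}(T)\le\lambda_s^{|T|}$ for $T\subseteq P\setminus V_s$. Since $\binom st\le(es/t)^t$, Lemma~\ref{lem:exchange} with $\sigma=1$ shows that, for any $\Lambda\ge1$,
\begin{equation}\label{eq:reduce}
\text{if }\ s\lambda_s/k\le\Lambda\ \text{ for all }P,\quad\text{then}\quad\alpha_m(\greedy_s)\le(e\Lambda\mb)^k .
\end{equation}

\begin{claim}\label{cl:log}
$G_q\le60L_{q-1}$ for all $q\ge1$.
\end{claim}
\begin{proof}
Lemma~\ref{lem:offline} and $\binom{2k}k\le4^k$ give $G_1\le4k$. For the inductive step, apply Claim~\ref{cl:roots} with $S=V_{qk}$ and $T=V_{(q+2)k}\setminus S$. Put $a_i=1+\theta_i$. Evaluating at $z=1$ and using \eqref{eq:tail}, we obtain
\[
\prod_{i=1}^ka_i=(G_qG_{q+1})^k,\qquad\sum_{i=j}^ka_i\le k+2k\rho_j\le3k\rho_j .
\]
Also $\rho_1\cdots\rho_k=G_q^k$. For $\epsilon>0$, set $w_0=0$ and $w_j=\rho_j^{-1-\epsilon}$, so that $w_0\le w_1\le\dots\le w_k\le1$. Then
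\begin{align*}
\sum_{i=1}^kw_ia_i=\sum_{j=1}^k(w_j-w_{j-1})\sum_{i=j}^ka_i
&\le3k\sum_{j=1}^k(w_j-w_{j-1})\,w_j^{-1/(1+\epsilon)}\\
&\le3k\int_0^1w^{-1/(1+\epsilon)}\,dw=3k\Big(1+\frac1\epsilon\Big).
\end{align*}
By the AM--GM inequality, $G_{q+1}\le3(1+1/\epsilon)G_q^\epsilon$. Take $\epsilon=1/\ln G_q$, or let $\epsilon\to\infty$ if $G_q=1$. This gives
\[
G_{q+1}\le3e(1+\ln G_q)\le9(1+\ln60+\ln L_{q-1})\le60L_q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}(b) and (c)]
If $s=qk+r$ with $1\le r\le k$, then monotonicity gives $(1+\lambda_s)^r\le G_q^k$. Hence $\lambda_s\le(60L_{q-1})^{k/r}$, and (b) follows from \eqref{eq:reduce}.

In particular, $\lambda_{s_0}\le60$ for $s_0=k(\log^*k+2)$. We prove by induction that $\lambda_{s_0+u}\le240k/u$ for all $u\ge1$. For $u\le4k$ this follows from monotonicity. For $u>4k$, let $u'=\lceil u/2\rceil$ and $w=u-u'$. Then $\max\{2k,u/3\}\le w\le u'$. Apply Claim~\ref{cl:roots} with $S=V_{s_0+u'}$ and $T=V_{s_0+u}\setminus S$. By induction, $\sum_i\theta_i\le w\lambda_{s_0+u'}\le240k$. Therefore
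\[
(1+\lambda_{s_0+u})^w\le\frac{Z(S\cup T)}{Z(S)}=\prod_{i=1}^k(1+\theta_i)\le241^k .
\]
By convexity, $241^x\le1+30x$ for $0\le x\le\frac12$. So $\lambda_{s_0+u}\le30k/w\le90k/u$, which completes the induction. For $s\ge2s_0$ we get $s\lambda_s/k\le480$, and (c) follows from \eqref{eq:reduce}.
\end{proof}

\section{Application to Standard Determinant Maximization}
With a single data set, excursions give a single-exponential approximation without a convex program. The constant is larger than that of \cite{Nik}.

\begin{corollary}
$\maxdet_k(P)\le(24e^3)^k\vol(\exc_k(P))^2$.
\end{corollary}
\begin{proof}
We may assume that $P$ has rank at least $k$. Let $S=\exc_k(P)$, let $O$ be optimal, and put $T=O\setminus S$ and $t=|T|$. The ratio $\vol(O)^2/\vol(S)^2$ is one of the terms of $\ell_S(T)$. By Theorem~\ref{thm:local}, it is at most $(24e^3k/t)^t\le(24e^3)^k$.
\end{proof}

\section{Conclusion}
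The best factor for composable coresets of polynomial size $k+r$ on $m$ data sets is $\Theta(\mb\min\{\mb,1+k/(r+1)\})^k$, and greedy excursions attain it for all $m$ at once. The usual greedy algorithm is far from this bound, but it becomes optimal when continued for $O(k\log^*k)$ steps. We have not optimized the constants or tested the algorithms on data. The best constant in the base remains to be found.

\end{document}
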